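# Fair Attribution for Monotone Subadditive Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer selects sellers with known costs and divides her budget among them in proportion to their Shapley values. Every selected seller must recover her cost. Balkanski and Singer proved that this requirement loses at most a factor of 3 in utility when the utility is submodular. For subadditive utilities over $n$ sellers they had only the trivial factor $n$, and asked for a better one. We show that the loss is at most 8 for every monotone subadditive utility, and at most 7 for every XOS utility. The factor 3 does not extend: XOS utilities can force a loss arbitrarily close to $8-4\ln 2>5.22$. For non-monotone subadditive utilities the loss can be $\Omega(\log n)$.

## 1 Introduction

A buyer who knows what her sellers' goods cost can buy the best affordable set and reimburse each seller. These reimbursements may bear no relation to what the sellers contribute. Balkanski and Singer [2] proposed instead to split the budget in proportion to the sellers' Shapley values [10] in the selected set. A set can then be bought only if every member's share covers her cost. The resulting loss in utility is the *price of fairness*.

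The main theorem of [2] is that the price of fairness is exactly 3 for submodular utilities. With two complementary sellers it is already unbounded. That paper closes by asking about the classes in between, and about subadditive utilities in particular.

*Does a constant price of fairness require diminishing returns?*

### 1.1 Shapley fairness without diminishing returns

The analysis in [2] uses two consequences of submodularity. An agent's Shapley value is at least her marginal contribution to the rest of the set, and that marginal contribution can only grow when other agents leave.

**Example.** Take $k\ge3$ agents. Let the full set be worth 2 and every other nonempty set be worth 1. This utility is monotone and subadditive. Each agent has marginal contribution 1 but Shapley value $2/k$. Once one agent leaves, all marginal contributions drop to zero. Both properties fail.

**Accounting through a potential.** We repeatedly remove underpaid agents, and track the potential of Hart and Mas-Colell [7] instead of individual contributions. Removing an agent lowers this potential by her Shapley value. If she is underpaid, that loss can be charged to her cost. We show that passing from a valuable set to a subset of low value requires a large loss of potential, which the budget cannot cover.

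### 1.2 Main results

**Theorem 1.** *There is a fair mechanism that is an 8-approximation for every monotone subadditive utility, and one that is a 7-approximation for every XOS utility. No fair mechanism has a ratio below $8-4\ln2>5.22$ for XOS utilities, even if each cost is an arbitrarily small fraction of the budget.*

The upper bounds need monotonicity only on the subsets of one optimal unfair solution. Every submodular utility is monotone there [2, proof of Lemma 1], so the class we cover contains the class covered in [2].

**Large markets.** When each cost is a sufficiently small fraction of the budget, the two upper bounds improve to 7.52 and 6.18.

**Computation.** Given the unfair solution, value queries suffice to attain the ratios 8 and 7 in randomized polynomial time. Without it, demand queries give a $(12+\epsilon)$-approximation for monotone subadditive utilities. For monotone submodular utilities we improve the polynomial-time ratio $3e/(e-1)$ of [2] to $3+\epsilon$.

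**Monotonicity is needed.** For non-monotone subadditive utilities the price of fairness is $\Omega(\log n)$.

### 1.3 Paper organization

Section 2 sets up the model, and Section 3 develops the potential argument. Section 4 proves Theorem 1 and treats computation. Section 5 covers large markets and Section 6 covers non-monotone utilities. Section 7 lists what remains open.

### 1.4 Related work

The model is that of [2]. It is a known-cost relative of budget feasible mechanism design [11]. We know of no earlier bound better than $n$ on its price of fairness for XOS or subadditive utilities.

Anagnostides et al. [1] study the same payments when costs are private and agents choose whether to take part. For monotone submodular utilities in large markets, they bound the price of anarchy by $2+o(1)$. For XOS utilities, they show that no rule designed with polynomially many value queries achieves $O(n^{1/2-\epsilon})$. Our algorithms for XOS utilities avoid that barrier because they receive an unfair solution or a demand oracle.

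The potential is due to Hart and Mas-Colell [7], and we express it through Owen's integral formula [9]. Dobzinski and Ovadia [4] use it for cost sharing. They show that for monotone subadditive $f$ it lies between $f/2$ and $(1+\ln n)f$. We avoid this logarithmic gap by comparing the potentials of nested sets. The sampling inequalities we use are standard [4, 6].

Iterated removal underlies both the Sieve mechanism of [2] and the Shapley cost-sharing mechanism [8]. Dütting et al. [5] face a similar obstacle in contract design, where removing agents can lower XOS marginal contributions. Using prices proportional to costs, so that subsets are worth at least their price, is an idea we take from Bei et al. [3].

## 2 Preliminaries

**Setup.** The agents are $N=\{1,\dots,n\}$. We scale the budget to 1. Agent $i$ has a known cost $c_i\in[0,1]$, and $c(S)=\sum_{i\in S}c_i$. The utility is $f:2^N\to\mathbb R_{\ge0}$, with $f(\emptyset)=0$. We write $i$ for $\{i\}$ and $x_+$ for $\max\{x,0\}$.

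**Utility classes.** The function $f$ is *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$. It is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$, and *submodular* if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$. It is *XOS* if it is a maximum of nonnegative additive functions. XOS functions are monotone and subadditive.

**Shapley fairness.** Give the agents independent uniform arrival times in $[0,1]$, and let $S_t$ be the members of $S$ that have arrived by time $t$. The Shapley value of $i\in S$ is her expected marginal contribution on arrival:
$$\phi_i(S)=\int_0^1\mathbb E\big[f((S\setminus i)_t\cup i)-f((S\setminus i)_t)\big]\,dt. \tag{1}$$
It is linear in $f$, and nonnegative when $f$ is monotone.

A fair mechanism that selects $S$ pays $\phi_i(S)/f(S)$ to each $i\in S$. It must select a *feasible* set, meaning one with
$$\phi_i(S)\ge c_i f(S)\qquad\text{for all }i\in S.$$
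Singletons are feasible, and scaling $f$ does not affect feasibility.

**Approximation.** An optimal unfair solution $S^*$ maximizes $f(S)$ subject to $c(S)\le1$. Let $\mathrm{OPT}=f(S^*)$, which we assume is positive. An $\alpha$-approximation returns a feasible set of value at least $\mathrm{OPT}/\alpha$.

## 3 The potential of a set of agents

In this section $f$ is monotone. Define
$$P(S)=\int_0^1\mathbb E[f(S_t)]\,\frac{dt}{t}.$$
The integral is finite because $\mathbb E[f(S_t)]\le t|S|f(S)$.

**Lemma 1** (Hart and Mas-Colell [7]). *For $i\in S$, $P(S)-P(S\setminus i)=\phi_i(S)$.*

*Proof.* Agent $i$ belongs to $S_t$ with probability $t$, independently of the others. So $\mathbb E[f(S_t)-f((S\setminus i)_t)]$ is $t$ times the integrand in (1). ∎

**Losing value loses potential.** We measure utility in units of the value we are aiming for, so a set has low value if it is worth at most 1.

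**Definition 1.** A *gauge of slope $\beta>0$* for $f$ is a convex function $G$ on $[0,\infty)$ with two properties.

1. For some $s_0>0$, $G=0$ on $[0,s_0]$ and $G'\ge\beta$ almost everywhere on $(s_0,\infty)$.
2. $P(S)-P(T)\ge G(f(S))$ whenever $T\subseteq S$ and $f(T)\le1$.

Its *cost curve* is the nondecreasing function $C(s)=\int_0^sG'(z)\,dz/z$.

**Lemma 2.**

*(a) A monotone subadditive $f$ has a gauge of slope $\ln2$ with $C(s)\ge0.8481\ln s-0.7109$ for all $s\ge1$.*

*(b) For each $u>1$, an XOS function $f$ has a gauge of slope $\beta=1-1/u$ with*
$$C(s)=\ln\frac su+\frac1s-\frac1u+\beta\ln\frac{u-1}{\ln u}\qquad\text{for all }s\ge u.$$

*Proof.* Let $T\subseteq S$ with $f(T)\le1$. Put $s=f(S)$, $\psi(t)=\mathbb E[f(S_t)]$ and $g(t)=(\psi(t)-1)_+$. By monotonicity, $\mathbb E[f(T_t)]\le\min\{\psi(t),1\}$. Hence
$$P(S)-P(T)\ge\int_0^1g(t)\,\frac{dt}t. \tag{2}$$

(a) The set $S\setminus S_t$ is distributed as $S_{1-t}$, so subadditivity gives $\psi(t)+\psi(1-t)\ge s$. Cutting $[0,1]$ into $k$ equal intervals likewise gives $\psi(t)\ge s/k$ for $t\ge1/k$. The right side of (2) equals
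$$\int_0^{1/2}\frac{g(t)+g(1-t)}{1-t}\,dt+\int_0^{1/2}g(t)\Big(\frac1t-\frac1{1-t}\Big)dt.$$
The first integral is at least $(s-2)_+\ln2$. The second has a nonnegative integrand, and $g(t)\ge(s-k)_+/k$ on $[1/k,1/(k-1)]$. Keeping the intervals with $3\le k\le7$, we find that (2) is at least
$$G(s)=\sum_{k=2}^7\nu_k(s-k)_+,\qquad \nu_2=\ln2,\qquad \nu_k=\frac1k\ln\frac{k^2(k-2)}{(k-1)^3}\quad(k\ge3).$$
This is a gauge of slope $\ln2$ with $s_0=2$. Its coefficients, rounded to six places, are:

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\nu_k$ | 0.693147 | 0.039261 | 0.042475 | 0.031721 | 0.023583 | 0.017997 |

Thus $\sum_k\nu_k>0.8481$ and $\sum_k\nu_k\ln k<0.7109$. The claim follows from $C(s)=\sum_k\nu_k(\ln(s/k))_+\ge\sum_k\nu_k\ln(s/k)$.

(b) Some additive function is at most $f$ everywhere and equals $f$ at $S$, so $\psi(t)\ge ts$. For every $z\ge1$, the right side of (2) is therefore at least
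$$\int_{1/z}^1(ts-1)\,\frac{dt}t=\Big(1-\frac1z\Big)s-\ln z.$$
It is also nonnegative. Taking $z=\max\{u,s\}$ gives the lower bound
$$G(s)=\begin{cases}(\beta s-\ln u)_+&s\le u,\\ s-1-\ln s&s\ge u.\end{cases}$$
This is a gauge of slope $\beta$ with $s_0=(\ln u)/\beta<u$. For $s\ge u$,
$$C(s)=\beta\ln\frac u{s_0}+\int_u^s\Big(\frac1z-\frac1{z^2}\Big)dz,$$
which is the stated expression. ∎

**Losing potential costs money.** The next lemma applies to any order of removal. If the removed agents are underpaid, $x_k$ can be taken to be the cost of the agent removed at step $k$.

**Lemma 3.** *Let $f$ have a gauge $G$ of slope $\beta$ and cost curve $C$. Let $S^0\supset\dots\supset S^m$, where $S^{k+1}=S^k\setminus i_k$ and $f(S^m)\le1$. Suppose that $\phi_{i_k}(S^k)\le x_kf(S^k)$ with $0\le x_k<\beta$ for each $k<m$. Then*
$$C(f(S^0))\le\sum_{k<m}\Big(x_k+\frac{x_k^2}{2(\beta-x_k)}\Big).$$

*Proof.* By Lemma 1, $P(S^k)-P(S^m)$ is nonnegative and nonincreasing in $k$. Let $\sigma_k\ge s_0$ be the unique number with $G(\sigma_k)=P(S^k)-P(S^m)$. Then $\sigma_0\ge\dots\ge\sigma_m=s_0$. Definition 1 gives $f(S^k)\le\sigma_k$, so
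$$G(\sigma_k)-G(\sigma_{k+1})=\phi_{i_k}(S^k)\le x_k\sigma_k.$$

For $z\in[\sigma_{k+1},\sigma_k]$ put $y=G(\sigma_k)-G(z)$. Then $\beta(\sigma_k-z)\le y\le x_k\sigma_k$, and hence $z\ge\sigma_k-y/\beta>0$. Changing variables from $z$ to $y$,
$$C(\sigma_k)-C(\sigma_{k+1})\le\int_0^{x_k\sigma_k}\frac{dy}{\sigma_k-y/\beta}=-\beta\ln\Big(1-\frac{x_k}\beta\Big)\le x_k+\frac{x_k^2}{2(\beta-x_k)}.$$
The last step bounds the power series of the logarithm by a geometric series. Now sum over $k$, and use $C(\sigma_m)=0$ and $C(\sigma_0)\ge C(f(S^0))$. ∎

## 4 Fair optimization

We now turn Lemma 3 into a mechanism, prove Theorem 1, and then consider running time. Throughout this section $f$ is monotone and subadditive.

### 4.1 The mechanism

Lemma 3 is strongest when individual costs are small. The first two phases below either find a good solution directly or ensure that the costs are small.

> **Algorithm 1: ShapleySieve**
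>
> **Input:** a set $T$ with $c(T)\le1$ and a target $\tau>0$. Set $S\leftarrow T$.
>
> 1. While some $R\subseteq S$ with $|R|\le5$ has $f(R)<5\tau c(R)$, set $S\leftarrow S\setminus R$.
> 2. If some $R\subseteq S$ with $|R|\le5$ has $f(R)\ge\tau$, return an inclusion-minimal such $R$.
> 3. While some $i\in S$ has $\phi_i(S)<c_if(S)$, set $S\leftarrow S\setminus i$. Then return $S$.

In the proofs of Lemmas 4–6 we scale $f$ so that $\tau=1$. We write $S^0$ for the set left after Phase 1.

**Lemma 4.** *ShapleySieve returns a feasible set.*

*Proof.* Only a set $R$ returned in Phase 2 with $|R|\ge2$ needs an argument. Fix $i\in R$. By minimality, $f(i)<1$ and $f(R\setminus i)<1$. By Phase 1, $f(i)\ge5c_i$, so $5c_i<1$. Counting only the orders in which $i$ arrives first or last,
$$\phi_i(R)\ge\frac{f(i)+f(R)-f(R\setminus i)}{|R|}\ge\frac{5c_i+f(R)-1}5=c_if(R)+\frac{(f(R)-1)(1-5c_i)}5.$$
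The last term is nonnegative. ∎

**Lemma 5.** *If Phase 3 is reached, then $c_i\le1/5$ for all $i\in S^0$, and $\sum_{i\in S^0}c_i^2\le1/25$.*

*Proof.* Every $R\subseteq S^0$ with $|R|\le5$ satisfies $5c(R)\le f(R)<1$. List the costs in $S^0$ as $d_1\ge d_2\ge\cdots$, padding with zeros if necessary. Then $d_1+\dots+d_5\le1/5$ and $\sum_jd_j\le1$. Therefore
$$\sum_jd_j^2\le d_5\sum_jd_j+\sum_{j\le5}d_j(d_j-d_5)\le d_5+\frac15\Big(\frac15-5d_5\Big)=\frac1{25}.\qquad∎$$

### 4.2 The main result: fairness is an 8-approximation

**The approximation ratio.** We allow a small error in Phase 3, for use in Section 4.3.

**Lemma 6.** *Suppose that $f(T)\ge\tau(3+5c(T))$, or that $f$ is XOS and $f(T)\ge\tau(2+5c(T))$. Then ShapleySieve returns a set of value at least $\tau$. This remains true if Phase 3 may remove any agent with $\phi_i(S)\le1.005\,c_if(S)$.*

*Proof.* A set returned in Phase 2 has value at least 1. Suppose that Phase 3 returns a set of value below 1, and let $y=c(S^0)\in[0,1]$.

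A deletion in Phase 1 does not decrease $f(S)-5c(S)$, because $f(S\setminus R)\ge f(S)-f(R)>f(S)-5c(R)$. So $f(S^0)\ge3+5y$ under the first hypothesis, and $f(S^0)\ge2+5y$ under the second.

Apply Lemma 3 to Phase 3 with $x_k=1.005\,c_{i_k}$ and a gauge of slope $\beta\ge1/2$. Lemma 5 gives $x_k\le0.201$ and
$$C(f(S^0))\le1.005\,y+\frac{1.005^2}{50(\beta-0.201)}. \tag{3}$$

Under the first hypothesis, use the gauge of Lemma 2(a). Then (3) implies
$$0.8481\ln(3+5y)-0.7109\le1.005\,y+0.042.$$
The left side exceeds $0.22$ at $y=0$ and exceeds $1.052$ at $y=1$, so the inequality fails at both endpoints. The left side is concave and the right side is affine. The inequality therefore fails on all of $[0,1]$, a contradiction.

Under the second hypothesis, use Lemma 2(b) with $u=2$. Then $\beta=1/2$ and $C(s)\ge\ln s+1/s-1.01$ for $s\ge2$. Now (3) implies
$$\ln(2+5y)+\frac1{2+5y}-1.01\le1.005\,y+0.068.$$
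The left side exceeds $0.18$ at $y=0$ and exceeds $1.078$ at $y=1$. It is concave because $\ln s+1/s$ is concave for $s\ge2$. This is again a contradiction. ∎

**Theorem 2.** *For monotone subadditive $f$, ShapleySieve with $T=S^*$ and $\tau=\mathrm{OPT}/8$ is a fair 8-approximation. For XOS $f$, the target $\tau=\mathrm{OPT}/7$ gives a fair 7-approximation.*

*Proof.* Since $c(S^*)\le1$, Lemmas 4 and 6 apply. ∎

Both the mechanism and its analysis evaluate $f$ only on subsets of $S^*$.

**The lower bound.** In the next construction, the first unit of utility is credited to whoever arrives first. Every valuable set has so many members that its heaviest member gets almost none of this credit. We set her cost just above the share she then receives.

**Lemma 7.** *For every $\alpha\in(2,8-4\ln2)$ and every sufficiently small $\delta>0$, there is an XOS instance in which all costs are at most $\delta$, $\mathrm{OPT}>\alpha-\delta$, and every feasible set has value at most 1.*

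*Proof.* Define the continuous nondecreasing function
$$r(s)=\begin{cases}0&0\le s\le1,\\ (s-1)/s^2&1\le s\le2,\\ 1/4&s\ge2.\end{cases}$$
It satisfies $r(s)\ge(s-1)/s^2$ for all $s\ge1$. Also $I:=\int_0^\alpha r=\alpha/4+\ln2-1<1$. Fix $\epsilon\in(0,1/2)$ with $I+\epsilon\alpha<1$.

Give agent $i$ the weight $w_i=\delta/i$. Let $n$ be the largest integer with $w(N)\le\alpha$, so that $w(N)>\alpha-\delta$. Put $W_i=\sum_{j=i}^nw_j$ and define
$$c_i=w_i\big(r(W_i)+\epsilon\big),\qquad f(S)=\max\{1,w(S)\}\quad(S\ne\emptyset).$$
The function $f$ is the maximum of $w$ and the additive functions $\mathbf 1[j\in S]$ for $j\in N$, so it is XOS. Each cost is at most $\delta$.

The sum $\sum_iw_ir(W_i)$ is an upper Riemann sum for $r$ on $[0,w(N)]$, with mesh at most $\delta$. Hence $c(N)\le I+\delta/4+\epsilon\alpha\le1$ for small $\delta$, and $\mathrm{OPT}>\alpha-\delta$.

It remains to show that every $S$ with $s:=w(S)>1$ is infeasible. Let $i=\min S$. Since $s\le W_i$,
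$$c_if(S)\ge w_i\Big(1-\frac1s+\epsilon\Big). \tag{4}$$
Write $f(R)=\mathbf 1[R\ne\emptyset]+(w(R)-1)_+$. We bound the Shapley value of $i$ in each term.

In the first term it is $1/|S|$. We have
$$1<s\le\sum_{j=i}^{i+|S|-1}\frac\delta j\le\delta\Big(1+\ln\Big(1+\frac{|S|}i\Big)\Big),$$
and so $1/|S|\le w_i/\big(\delta(e^{1/\delta-1}-1)\big)$.

In the second term, the marginal contribution of $i$ to a set $R$ is at most $w_i$, and it is zero unless $w(R)>1-\delta$. The variable $w((S\setminus i)_t)$ has mean at most $ts$ and variance at most $\sum_jw_j^2\le\delta\alpha$. For $t\le t_0:=(1-\delta-\delta^{1/3})/s$, Chebyshev's inequality shows that it exceeds $1-\delta$ with probability at most $\alpha\delta^{1/3}$. By (1), the second term contributes at most $w_i(1-t_0+\alpha\delta^{1/3})$.

Adding the two bounds,
$$\frac{\phi_i(S)}{w_i}\le1-\frac1s+\delta+(\alpha+1)\delta^{1/3}+\frac1{\delta(e^{1/\delta-1}-1)}.$$
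The last three terms do not depend on $S$, and their sum is below $\epsilon$ for small $\delta$. By (4), agent $i$ is underpaid. ∎

Theorem 2 and Lemma 7 together prove Theorem 1.

### 4.3 Computation

A *value query* returns $f(S)$. A *demand query* takes prices $p_i$ and returns a set maximizing $f(S)-\sum_{i\in S}p_i$. The results here concern finding a set that is exactly feasible. As in [2], the payments themselves are estimated by sampling.

**Theorem 3.** *Let $f$ be monotone and subadditive, and let $\epsilon,\eta\in(0,1)$. Each of the following can be found with probability at least $1-\eta$, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\eta)$.*

*(a) Given $T$ with $c(T)\le1$ and value queries: a feasible set of value at least $f(T)/8$, or $f(T)/7$ if $f$ is XOS.*

*(b) Given value and demand queries: a fair $(12+\epsilon)$-approximation.*

*(c) Given value queries, if $f$ is also submodular: a fair $(3+\epsilon)$-approximation. This algorithm is deterministic.*

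*Proof.* (a) Run ShapleySieve with $\tau=f(T)/8$ or $\tau=f(T)/7$. Phases 1 and 2 take polynomial time.

The marginal contributions of agent $i$ lie in $[0,f(i)]$, and $\phi_i(S)\ge f(i)/n$. Phase 3 needs at most $n^2$ Shapley values. Estimate each from $O(n^2\log(2n/\eta))$ fresh random orders. By Hoeffding's inequality, with probability at least $1-\eta$ all estimates are within a factor $1\pm0.002$ of the truth.

Remove an agent if her estimate is below $1.002\,c_if(S)$. The final set is then feasible. Every removed agent has $\phi_i(S)\le(1.002/0.998)c_if(S)\le1.005\,c_if(S)$, so Lemma 6 applies.

For (b) and (c), let $v=\max_if(i)$, so that $v\le\mathrm{OPT}\le nv$. Each algorithm returns the best of the sets it finds and the singletons. We prove ratios $12+O(\epsilon)$ and $3+O(\epsilon)$, which suffices after rescaling $\epsilon$.

(b) Try each $\tau=v(1+\epsilon)^j\le nv$ with $j\ge1$. Let $D$ be a demand set at prices $9\tau c_i$, and let $T$ be a maximal subset of $D$ with $c(T)\le1$. Run the sampled ShapleySieve on $(T,\tau)$, dividing the error probability among the runs.

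If $\mathrm{OPT}\le12(1+\epsilon)v$, a singleton suffices. Otherwise some tried $\tau$ lies between $\mathrm{OPT}/(12(1+\epsilon))$ and $\mathrm{OPT}/12$. We check the hypothesis of Lemma 6 for this $\tau$.

- If $T=D$, then $f(T)-9\tau c(T)\ge\mathrm{OPT}-9\tau\ge3\tau$.
- If $T\ne D$, note that every $R\subseteq D$ has $f(R)\ge f(D)-f(D\setminus R)\ge9\tau c(R)$. Since $v<\tau$, every cost in $D$ is below $1/9$. So $c(T)>8/9$, and $f(T)\ge9\tau c(T)\ge\tau(3+5c(T))$.

(c) We use a local search related to the marginal-contribution dynamics of [1]. Try each $\lambda=\frac23v(1+\epsilon)^j\le nv$ with $j\ge0$. Start from $S=\emptyset$. While some $\ell\notin S$ has $f(S\cup\ell)-f(S)>\lambda c_\ell+\epsilon v/n$, do the following. If $f(S\cup\ell)>\lambda$, stop. Otherwise add $\ell$, and then remove agents with $f(S)-f(S\setminus i)<\lambda c_i$ one at a time until none remains.

Each completed round raises $f(S)-\lambda c(S)$ by at least $\epsilon v/n$, so there are at most $n^2/\epsilon$ of them. After each round $f(S)\le\lambda$, and submodularity gives $\phi_i(S)\ge f(S)-f(S\setminus i)\ge\lambda c_i$. So $S$ is feasible.

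If the search stops because $f(S\cup\ell)>\lambda$, then $\max\{f(S),v\}\ge\lambda/2$. Otherwise, summing marginal contributions over $S^*\setminus S$ gives $\mathrm{OPT}\le f(S)+\lambda+\epsilon v$. Some tried $\lambda$ lies between $2\,\mathrm{OPT}/(3(1+\epsilon))$ and $2\,\mathrm{OPT}/3$. For that $\lambda$, both cases give value at least $(1/3-\epsilon)\mathrm{OPT}$. ∎

The constant in (c) is optimal, by the lower bound of $3-\epsilon$ for additive utilities in [2, Lemma 4].

## 5 A special case: large markets

When costs are small to begin with, Phases 1 and 2 are unnecessary and the quadratic term of Lemma 3 is negligible.

**Theorem 4.** *There is a constant $\theta>0$ such that, if every cost is at most $\theta$, there is a fair 7.52-approximation for monotone subadditive utilities and a fair 6.18-approximation for XOS utilities.*

*Proof.* Run Phase 3 alone from a set $T$. If the output has value below 1 and $\theta<\beta$, Lemma 3 with $x_k=c_{i_k}$ gives
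$$C(f(T))\le c(T)\Big(1+\frac\theta{2(\beta-\theta)}\Big). \tag{5}$$

For monotone subadditive $f$, scale so that $\mathrm{OPT}=7.52$ and take $T=S^*$. Lemma 2(a) gives $C(7.52)>1.0001$, which contradicts (5) for small $\theta$.

For XOS $f$, scale so that $\mathrm{OPT}=6.18$. Let $a\le f$ be a nonnegative additive function with $a(S^*)=f(S^*)$. Sort the agents of $S^*$ with $a_i>0$ by increasing $c_i/a_i$. Let $T$ be the shortest prefix with $a(T)\ge0.8\,\mathrm{OPT}=4.944$. Without its last agent this prefix costs at most $0.8$, so $c(T)\le0.8+\theta$.

As $u\downarrow1$ in Lemma 2(b), $C(4.944)$ tends to $\ln4.944+1/4.944-1>0.8004$. Fix $u$ with $C(4.944)>0.8003$. Then (5) fails for small $\theta$. ∎

The lower bound of Lemma 7 applies to these markets too.

## 6 Beyond monotone utilities

Without monotonicity, Shapley values can be negative. Subadditivity does not prevent every valuable set from containing an agent with a negative one.

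**Theorem 5.** *For infinitely many $n$, there is a nonnegative subadditive utility on $n$ agents, with all costs zero, for which every feasible set has value $O(\mathrm{OPT}/\log n)$.*

*Proof.* Fix a large integer $L$, and let $m=64^L$ and $n=Lm$. For $1\le j\le L$ let $A_j=\{1,\dots,jm\}$. Call $S$ *crowded* if $|S\cap A_j|\ge64^j$ for some $j$. Define
$$f(S)=\frac{|S|}{8m}+2\cdot\mathbf 1[S\ne\emptyset]-\mathbf 1[S\text{ is crowded}].$$
On nonempty sets the last two terms add up to 1 or 2, so $f$ is nonnegative and subadditive. Also $\mathrm{OPT}\ge f(N)>L/8=\Omega(\log n)$. Sets with fewer than $16m$ agents have value below 4. It therefore suffices to show that every $S$ with $|S|\ge16m$ is infeasible.

Let $j$ be the least index with $|S\cap A_j|\ge m$, and let $Q=S\cap A_j$. Then $m\le|Q|<2m$, and so $j<L$. Put $t=4\cdot64^j/m<1$.

The $64^j$-th arrival time in $Q$ has mean $64^j/(|Q|+1)<t/4$. By Markov's inequality, $|S_t\cap A_j|\ge64^j$ with probability at least $3/4$.

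For $1\le d\le L-j$ we have $|S\cap A_{j+d}|<(d+2)m$. Markov's inequality gives
$$\Pr\big[|S_t\cap A_{j+d}|\ge64^{j+d}\big]\le\frac{4(d+2)}{64^d},$$
and these bounds sum to less than $1/4$.

So with probability at least $1/2$, the set $S_t$ is crowded and only indices up to $j$ witness this. In that event, the agent whose arrival first makes the set crowded belongs to $Q$. Summing Shapley values over the three terms of $f$,
$$\sum_{i\in Q}\phi_i(S)\le\frac{|Q|}{8m}+\frac{2|Q|}{|S|}-\frac12<\frac14+\frac14-\frac12=0.$$
Some agent of $Q$ therefore receives a negative payment. ∎

## 7 Discussion and open questions

A constant price of fairness does not require diminishing returns: monotonicity and subadditivity suffice. The constant is strictly larger than in the submodular case, and we have not determined it exactly. It lies between $8-4\ln2$ and 7 for XOS utilities, and between $8-4\ln2$ and 8 for monotone subadditive utilities. We do not know whether the two classes have the same price. For non-monotone subadditive utilities, the order of growth between $\log n$ and $n$ is open.

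The guarantee of [2] also holds for payments based on the nucleolus. Our argument depends on Lemma 1, which is specific to the Shapley value. Whether nucleolus payments admit a constant ratio for monotone subadditive utilities remains open.

## References

[1] Anagnostides, I., Bhawalkar, K., Liaw, C., Mehta, A., Paes Leme, R., Teng, Y., Velegkas, G., and Zheng, W. (2026). Compensation design. arXiv:2607.14438.

[2] Balkanski, E. and Singer, Y. (2015). Mechanisms for fair attribution. In *EC*.

[3] Bei, X., Chen, N., Gravin, N., and Lu, P. (2012). Budget feasible mechanism design: from prior-free to Bayesian. In *STOC*, pages 449–458.

[4] Dobzinski, S. and Ovadia, S. (2017). Combinatorial cost sharing. In *EC*. arXiv:1704.08480.

[5] Dütting, P., Ezra, T., Feldman, M., and Kesselheim, T. (2023). Multi-agent contracts. In *STOC*.

[6] Feige, U. (2009). On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1):122–142.

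[7] Hart, S. and Mas-Colell, A. (1989). Potential, value, and consistency. *Econometrica*, 57(3):589–614.

[8] Moulin, H. and Shenker, S. (2001). Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 18(3):511–533.

[9] Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18(5):64–79.

[10] Shapley, L. S. (1953). A value for n-person games. *Contributions to the Theory of Games*, 2:307–317.

[11] Singer, Y. (2010). Budget feasible mechanisms. In *FOCS*, pages 765–774.
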